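\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\newcommand{\SUM}{\textnormal{SUM}}

\begin{document}
\title{Worst-Case to Average-Case Hardness of Solving\\ Optimal Classification Trees on Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact methods for the optimal classification tree (OCT) problem with continuous features slow down sharply as the depth grows. Existing lower bounds in the number of observations rely on adversarial datasets, so they leave open whether better pruning could remove this difficulty on ordinary random samples. We show that it cannot in general. For every large depth $D$, we construct one fixed distribution with independent uniform features, two classes, and a class probability that is a polynomial. Finding an optimal depth-$D$ tree on $N$ independent observations from this distribution requires time $N^{\Omega(D/\log D)}$, provided that approximating lattice problems within polynomial factors takes exponential time in the worst case. Under an average-case $k$-SUM assumption, the bound is $N^{\Omega(D)}$, which matches dynamic programming up to a constant factor in the exponent. The bounds hold even if the algorithm knows the distribution and may exceed the optimum by $N^{1/2-\varepsilon}$ misclassifications. The exponent $1/2$ is best possible. The same lower bounds hold for the smoothed complexity of OCT. The reduction hides its input entirely in the sampling noise and leaves the law of the sample unchanged.
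\end{abstract}

\section{Introduction}

A shallow classification tree can be read and checked by the people who use it, which makes it a standard model when predictions must be explained. Each branch node compares one feature with a threshold, and each leaf predicts a class. The optimal classification tree (OCT) problem asks for a tree of depth at most $D$ with the fewest errors on $N$ training observations, possibly with a charge for each branch node.

With continuous features, each node has about $N$ thresholds per feature. For a fixed number of features, dynamic programming (DP) therefore takes time $N^{D+O(1)}$. Modern solvers try to avoid this cost through incumbents, lower bounds, and smaller sets of candidate thresholds. The ISCG-OCT algorithm of \citet{hu2026} combines all three. Its authors report zero gaps on about $96\%$ of their datasets at depth two, but on fewer than half at depths four and five. They also propose a faster variant that ignores improvements below a prescribed fraction of $N$.

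This experience raises two questions. Can any exact method keep the exponent of $N$ bounded as $D$ grows, at least on independent observations from a smooth distribution? If not, how large a tolerance must be accepted? Worst-case reductions answer neither question, because they position the observations individually. A fixed smooth distribution gives an adversary no such control. Its best tree can even be computed once and supplied to the solver as a warm start.

In this paper, we answer the first question negatively under a worst-case assumption on lattice problems. Our hard distribution has uniform features on a cube, and its class probability is a polynomial with values between $0.49$ and $0.51$. It does not depend on $N$. Nevertheless, a solver that succeeds on a constant fraction of its samples can be used to solve random $k$-SUM with $k=\Theta(D)$, and hence to find short vectors in every lattice.

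The same reduction answers the second question. Hardness persists for a tolerance of $N^{1/2-\varepsilon}$ errors, for every $\varepsilon>0$. On the other hand, the Vapnik--Chervonenkis inequality shows that a population-optimal tree exceeds the minimum training error by $O(\sqrt N)$ in expectation. For fixed distributions, the boundary between easy and hard tolerances therefore lies at the exponent $1/2$.

The difficulty comes from thin leaves. A thin leaf lowers the training error when it covers a chance excess of one class. We design the distribution so that each such leaf is useful only near a position determined by thresholds higher in the tree. These thresholds are shared by many leaves. An optimal tree must then align many rare fluctuations at once, and the alignment is a solution of $k$-SUM.

\subsection{Literature Review}

Greedy methods such as CART \citep{breiman1984} are fast but carry no optimality guarantee. Exact approaches include mixed-integer programming \citep{bertsimas2017,aghaei2025} and DP with caching \citep{aglin2020,demirovic2022}. For continuous features, \citet{mazumder2022} and \citet{brita2025} prune intervals of thresholds, while \citet{hu2026} screen partial subtrees against an incumbent and restrict thresholds to class boundaries. \citet{xu2026} give statistical guarantees for the trees that exact methods compute.

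On the negative side, \citet{hyafil1976} prove NP-hardness of constructing optimal trees, and \citet{ordyniak2021} prove W[2]-hardness in the tree size. For $J$ numerical features, \citet{kobourov2023} exclude time $f(J)N^{o(J/\log J)}$ for minimum-size trees under the Exponential Time Hypothesis. These are worst-case results. Hardness of learning trees from random examples is also known, both for proper learning \citep{koch2023} and, from a lattice-based assumption, for improper learning \citep{vardi2026}. There the number of features grows, and the hard instance is encoded in the target or in the distribution. In our setting, the number of features and the entire distribution are fixed and known. To our knowledge, no lower bound with an exponent growing in $D$ was previously available in this setting.

\subsubsection{Average-Case Complexity and Related Techniques}

Reductions from worst-case lattice problems to average-case problems originate with \citet{ajtai1996}. \citet{brakerski2021} give such a reduction for random $k$-SUM, building on \citet{blum2003} and \citet{wagner2002}. Our Proposition~\ref{prop:lattice} is a version of their result. \citet{vafa2025} base the hardness of two high-dimensional random optimization problems on lattices, which is close in spirit to our aim. Our analysis also uses the balance between drift and noise familiar from cube-root asymptotics \citep{kim1990}, and the second-moment argument for balanced structures \citep{erdos1960}. The new step is the reduction from $k$-SUM to OCT on a fixed distribution.

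\subsection{Paper Organization}

Section~\ref{sec:results} states the assumptions and the main results. Section~\ref{sec:dist} constructs the distribution, and Section~\ref{sec:structure} describes its near-optimal trees. Section~\ref{sec:reduction} presents the reduction, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendix.

\section{Problem Setting and Main Results}
\label{sec:results}

\subsection{Notation}

A function $\eta:[0,1]^J\to[0,1]$ defines a distribution $\mathcal P_\eta$ in which $x$ is uniform on $[0,1]^J$, the label $y$ belongs to $\{-1,+1\}$, and $\Pr(y=+1\mid x)=\eta(x)$. The training set consists of $N$ independent observations $(x_i,y_i)$. A branch node sends an observation to the left when the tested feature is at most the threshold. We take thresholds in $[0,1]$, identify each leaf with its box, and ignore leaves of volume zero.

Let $E(T)$ be the number of training errors of a tree $T$. A tree of depth at most $D$ is \emph{$\tau$-optimal} if $E(T)$ exceeds the minimum over all such trees by at most $\tau$. Algorithms may be randomized and may depend on $D$ and $\eta$. They read feature values to polylogarithmically many bits, enough to distinguish all values. Our reductions can generate their samples to this precision, so we suppress rounding of the input. An algorithm succeeds \emph{with constant probability} if its success probability is bounded away from zero for all sufficiently large inputs.

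\subsection{Hardness Assumptions}

The shortest independent vectors problem (SIVP) asks for $\nu$ linearly independent vectors in a $\nu$-dimensional lattice whose maximum length is as small as possible. All known algorithms that approximate it within a polynomial factor take time $2^{\Omega(\nu)}$. We omit factors polynomial in the input length.

\medskip\noindent\textbf{Assumption L.} For every $C>0$ there is a $c>0$ such that no randomized algorithm approximates SIVP within a factor $\nu^C$ on all lattices in time $O(2^{c\nu})$.
\medskip

For a power of two $b$, an instance of $\SUM(k,b)$ consists of $k$ lists, each containing $b$ independent uniform residues modulo $b^{k-1}$. The task is to select one number from each list so that their sum is zero. Meet-in-the-middle search takes time about $b^{k/2}$.

\medskip\noindent\textbf{Assumption S.} There is a $c>0$ such that, for all large $k$, no algorithm solves $\SUM(k,b)$ with constant probability in time $O(b^{ck})$.
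\medskip

The customary $k$-SUM conjecture uses the modulus $b^k$. A solver for $\SUM(k,b)$ solves that version with probability $\Omega(1/b)$. See \citet{dinur2021} for further relations between moduli.

\subsection{Lower Bounds}

\begin{theorem}[Hardness on a Fixed Distribution]
\label{thm:main}
Under Assumption~L there is a $c>0$ with the following property. For every $\varepsilon\in(0,1/2)$ and every $D\ge D_0(\varepsilon)$, there are $J=O(D^3)$ and a polynomial $\eta:[0,1]^J\to[0.49,0.51]$ with rational coefficients such that no algorithm running in time
\[
O\bigl(N^{c\varepsilon D/\log D}\bigr)
\]
finds an $N^{1/2-\varepsilon}$-optimal tree with constant probability on $N$ observations from $\mathcal P_\eta$. Under Assumption~S, the same statement holds with time $O(N^{c\varepsilon D})$.
\end{theorem}

The theorem concerns finding a tree. It applies whether or not the algorithm produces an optimality certificate. It also covers the objective and the candidate sets of \citet{hu2026}.

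\begin{corollary}[Penalties and Candidate Thresholds]
\label{cor:penalty}
Fix $\alpha>0$ and $\beta\ge0$. The lower bounds of Theorem~\ref{thm:main} hold for minimizing $\alpha E(T)+\beta\cdot(\text{number of branch nodes})$ over trees of depth at most $D$. They remain valid if thresholds are restricted to any candidate sets that contain a cut at every class change in each feature ordering.
\end{corollary}

In smoothed analysis \citep{spielman2004}, an adversary chooses $N$ labeled points in $[0,1]^J$. Every coordinate then receives independent Gaussian noise of standard deviation $\sigma$.

\begin{corollary}[Smoothed Complexity]
\label{cor:smoothed}
Under Assumption~L there is a $c>0$ such that, for every large $D$, some $J=O(D^3)$, and every $C$, no algorithm finds a minimum-error tree of depth at most $D$ on all smoothed inputs in expected time $O(N^{cD/\log D}\sigma^{-C})$. Under Assumption~S, the same holds with $N^{cD}$ in place of $N^{cD/\log D}$.
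\end{corollary}

\section{Proposed Distribution}
\label{sec:dist}

\subsection{Overview of the Construction}

Fix integers $k\ge3$, $q\ge1$, and $D\ge8k+11$, and set
\[
r=k-1,\qquad M=kr,\qquad m=4k+1.
\]
We construct the conditional mean $g=2\eta-1$. Its average over any leaf of a depth-$D$ tree will be nonpositive, so always predicting $-1$ is optimal in the population. The average will be close to zero only on certain thin leaves, each associated with a \emph{gadget}.

Gadgets are of two kinds. There is one \emph{probe} for each of the $k$ lists and each of the $r$ base-$b$ digits. The position of its thin leaf represents an index in the list and a value of the digit. The \emph{guards} force the tree to make the shared cuts first, so that all probes use consistent thresholds.

\subsection{Skeleton and Exact Leaves}

A \emph{chain} is a sequence of branch nodes, each the left child of the preceding one. The \emph{skeleton} is the following binary tree.

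Its main chain has $k+r$ nodes. The first $k$ are \emph{index nodes}, and their right children are guards. For $c=1,\dots,r$, the right child of node $k+c$ starts a chain of $2k-1$ nodes, called column $c$. The first $k-1$ nodes of this column are \emph{digit nodes}, and their right children are guards. The right children of the remaining $k$ nodes are the probes $(1,c),\dots,(k,c)$. The left child of the last node of every chain is a guard. The gadgets are thus the leaves of the skeleton, and they have depth at most $4k-2=m-3$.

Every branch node of the skeleton has its own feature. Let $d_t=1$ for a guard $t$ and $d_t=2$ for a probe. Gadget $t$ uses three groups of features:
\begin{itemize}
\item $m$ \emph{frame features}, consisting of those on its skeleton path followed by new ones;
\item $D-m-2d_t$ new \emph{key features}, a number larger than $D/2$;
\item $d_t$ new \emph{location features}, written $s\in[0,1]^{d_t}$.
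\end{itemize}
New features belong to one gadget only, so $J=O(k^2D)$. When discussing $t$, we replace $x_j$ by $1-x_j$ at each skeleton node where the path to $t$ turns right.

A leaf of an arbitrary tree is \emph{exact for $t$} if its path consists, in some order, of the following $D$ conditions: an upper bound $x_j\le\phi_j$ for each frame and key feature of $t$, and one lower and one upper bound for each location feature. We write such a leaf as $[0,\phi]\times R$, where $R$ is an interval or a rectangle and all other features are unrestricted.

An exact leaf has a \emph{center} $P_t(\phi)$. For a probe in column $c$, write its threshold on the feature of index node $\ell$ as $\frac12+a_\ell$. Write its threshold on the feature of digit node $\ell$ as $\frac12+z_{\ell c}$, and put $z_{kc}=-\sum_{\ell<k}z_{\ell c}$. For a small rational $\lambda>0$ chosen below, define
\begin{equation}
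\label{eq:center}
P_{(\ell,c)}=\bigl(\tfrac12+\lambda a_\ell,\ \tfrac12+\lambda z_{\ell c}\bigr),
\qquad
P_t=\tfrac12+\lambda\bigl(\phi_{m-2}-\tfrac12\bigr)\quad\text{for a guard }t.
\end{equation}

\begin{lemma}[Exact Leaves]
\label{lem:exact}
Let $T$ be a tree of depth at most $D$.
\begin{enumerate}
\item[(a)] At most $2^{d_t}$ leaves are exact for $t$. If a guard has two, their intervals are adjacent. For a probe, their rectangles are distinct bounded leaves of a single depth-four tree on $\mathbb R^2$.
\item[(b)] Suppose that every guard has an exact leaf. Then $T$ tests the same features as the skeleton on the main chain and at the digit nodes. Moreover, one vector $(a,z)\in\mathbb R^{M+1}$, read from its index and digit nodes, gives the centers of all exact leaves of all probes.
\end{enumerate}
\end{lemma}

\subsection{Class-Probability Polynomial}

Let $\phi^\circ=(\frac12,\dots,\frac12,\frac{51}{100})\in\mathbb R^m$. The \emph{ridge} is the zero set of
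\[
Q(\phi)=\Bigl(\sum_{j\le m}(\phi_j-\tfrac12)^2-10^{-4}\Bigr)^2+\Bigl(\prod_{j\le m}\phi_j-\prod_{j\le m}\phi^\circ_j\Bigr)^2.
\]
At $\phi^\circ$, the two expressions being squared have a nonsingular Jacobian in $(\phi_{m-1},\phi_m)$. Hence any values of $\phi_1,\dots,\phi_{m-2}$ near $\frac12$ extend smoothly to a point of the ridge near $\phi^\circ$. Call the thresholds of $t$ \emph{tuned} if its frame thresholds lie on the ridge and all its key thresholds equal $\frac14$. For tuned thresholds, the product of all frame and key thresholds is a constant $V_t>0$.

Define two shape constants,
\[
c_1=\frac{4^{-2q}}{2q+1},
\qquad
c_2=\inf_R\frac{\int_R\|s\|^{4q}\,ds}{\vol(R)^{2q+1}}.
\]
The infimum is over sets $R$ of positive area that are unions of bounded leaves of a depth-four tree on $\mathbb R^2$. Comparison with a disc shows that $c_2>0$. Let $\omega_t=1$ for probes, and let all guards have the same rational weight $\omega_t\in(0,1]$. Put $\kappa_t=\omega_tc_{d_t}V_t^{-2q}$. We choose the guard weight so small that
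\begin{equation}
\label{eq:Gamma}
\Gamma:=(\kappa_{\mathrm{probe}}/\kappa_{\mathrm{guard}})^{1/(4q+1)}\ge5M.
\end{equation}

Given polynomials $H_t$ in the frame and key thresholds, set
\begin{equation}
\label{eq:g}
g_t(\phi,s)=\Bigl(\prod_j\frac{\partial}{\partial\phi_j}\Bigr)
\Bigl[\Bigl(\prod_j\phi_j\Bigr)H_t(\phi)\bigl(1-\omega_t\|s-P_t(\phi)\|^{2qd_t}\bigr)\Bigr],
\qquad
g=\delta\Bigl(-1+\sum_tg_t\Bigr).
\end{equation}
Here $j$ runs over the frame and key features of $t$, and in the second formula $g_t$ is evaluated at the feature values. For a box $B$, define its \emph{deficit} by $\Delta(B)=1-\sum_t\avg_Bg_t$. Then $\int_Bg=-\delta\vol(B)\Delta(B)$.

\begin{lemma}[Leaf Deficits]
\label{lem:deficit}
There are rational polynomials $H_t$, a rational $\lambda>0$, and a constant $c_0>0$ with the following properties. We have $H_t\le1$, with equality exactly at tuned thresholds, and $\|s-P_t(\phi)\|<1$ throughout the cube. A leaf $B=[0,\phi]\times R$ that is exact for $t$ has
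\begin{equation}
\label{eq:deficit}
\Delta(B)=1-H_t(\phi)\bigl(1-\omega_t\avg_{s\in R}\|s-P_t(\phi)\|^{2qd_t}\bigr).
\end{equation}
Every leaf of depth at most $D$ that is exact for no gadget has $\Delta(B)\ge c_0$.
\end{lemma}

Finally, choose a rational $\delta>0$ so small that $|g|\le\delta_0:=1/(300M^2)$. This defines the polynomial $\eta_{k,q,D}=(1+g)/2$.

\section{Structure of Near-Optimal Trees}
\label{sec:structure}

\subsection{Scores and Sampling Noise}

For a large power of two $b$, let
\[
\Lambda=2^{\lceil\sqrt{\log_2b}\,\rceil},\qquad n=b\Lambda,\qquad N=n^{8q+2}.
\]
Thus $\Lambda=n^{o(1)}$ exceeds every fixed power of $\log n$, and $n^{4q}=N^{1/2-1/(8q+2)}$. Limits are taken as $b\to\infty$ with the distribution fixed, and implied constants may depend on the distribution. ``With high probability'' means with probability $1-o(1)$.

For $B\subseteq[0,1]^J$, define the score, the noise, and the normalized noise by
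\[
S(B)=\sum_{i:\,x_i\in B}y_i,\qquad
W(B)=S(B)-N\int_Bg,\qquad
\zeta(B)=\frac{W(B)}{\sqrt{2N\vol(B)\log n}}.
\]
Let $S(T)$ be the score of the region where $T$ predicts $+1$. Since $E(T)=|\{i:y_i=+1\}|-S(T)$, minimizing the error is the same as maximizing the score.

We generate the labels from independent uniform variables $u_i\in[0,1]$, setting $y_i=+1$ exactly when $u_i\le\eta(x_i)$. Let $\xi_i=+1$ if $u_i\le\frac12$ and $\xi_i=-1$ otherwise. Define $\zeta^\xi(B)$ like $\zeta(B)$, with $\sum_{i:x_i\in B}\xi_i$ in place of $W(B)$.

A \emph{pattern} of gadget $t$ is a union of at most four boxes $[0,\phi]\times R$ that satisfies the following conditions, with location coordinates read modulo one:
\begin{itemize}
\item every $\phi_j$ is a multiple of $1/\Lambda$, and the corners of $R$ lie on the grid of step $n^{-2/d_t}/\Lambda$;
\item the sets $R$ lie in a common cube of side $\Lambda n^{-2/d_t}$;
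\item the union has volume at least $n^{-2}/\Lambda$.
\end{itemize}
Only $\Lambda^{O(1)}$ patterns fit in a given cube of that size, and there are $n^{2+o(1)}$ patterns in total.

\begin{lemma}[Noise Bounds]
\label{lem:noise}
\leavevmode
\begin{enumerate}
\item[(a)] With high probability, $|W(B)|=O\bigl(\sqrt{N\vol(B)\log n}+\log n\bigr)$ simultaneously for all boxes $B$.
\item[(b)] Fix $p$ and $e>0$. Let $B_1,\dots,B_p$ be patterns, any two of which are disjoint or belong to different gadgets. Then $\Pr\bigl(\sum_j\zeta(B_j)^2\ge e\bigr)\le n^{-e+o(1)}$, uniformly in the patterns. The same holds for $\zeta^\xi$.
\item[(c)] With high probability, $|\zeta(B)-\zeta^\xi(B)|\le\sqrt{6\delta_0}$ for every pattern $B$.
\end{enumerate}
\end{lemma}

\subsection{Balanced Fluctuations}

Consider a well-shaped region of gadget $t$ with volume $v$ and normalized noise $\sqrt e$. Its expected score is about $-\delta\kappa_tNv^{2q+1}$. Optimizing the volume gives
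\begin{equation}
\label{eq:value}
\max_{v\ge0}\Bigl\{\sqrt{2eNv\log n}-\delta\kappa_tNv^{2q+1}\Bigr\}=\Gamma_t\,e^\gamma\,U,
\qquad \gamma=\frac{2q+1}{4q+1}.
\end{equation}
Here $\Gamma_t=1$ for probes, $\Gamma_t=\Gamma$ for guards, and $U=\Theta(n^{4q}\log^\gamma n)$ depends on neither $t$ nor $e$. For fixed $e>0$, the maximizer has order $n^{-2}(\log n)^{1/(4q+1)}$. These facts follow by substituting $v=n^{-2}v'$ and differentiating.

The $M+1$ shared thresholds allow about $n^{M+1}$ joint positions for the probes. This limits the sum of their values $e$ to about $M+1$. Because $\gamma<1$, it is best to divide that amount equally. The next two results make this precise. Let $G$ be the number of guards.

\begin{proposition}[Attainable Score]
\label{prop:lower}
With high probability, some tree of depth at most $D$ has score at least
$\bigl(G\Gamma2^\gamma+M(1+1/M)^\gamma-o(1)\bigr)U$.
\end{proposition}

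\begin{proposition}[Near-Optimal Trees]
\label{prop:structure}
With high probability, every $n^{4q}$-optimal tree has the following two properties. Every guard has an exact leaf, so each probe $t$ has a well-defined center $P_t$. Every probe $t$ has a pattern $B$ whose location coordinates lie within distance $2n^{-1}\log n$ of $P_t$ and for which
\[
\zeta(B)\ge\sqrt{1+1/M}-o(1).
\]
\end{proposition}

\section{Reduction from $k$-SUM}
\label{sec:reduction}

The fluctuations in Proposition~\ref{prop:structure} are so rare that a vertical strip of width $1/b$ contains them at only a bounded number of places. We can therefore move them to positions prescribed by the input.

Given an offset $o$, divide the location square of each probe into the \emph{cells}
\[
\bigl[o+\tfrac ib,\,o+\tfrac{i+1}b\bigr)\times\bigl[o+\tfrac jb,\,o+\tfrac{j+1}b\bigr)\pmod 1,\qquad 0\le i,j<b.
\]
We call $i$ the \emph{strip} and $j$ the \emph{row} of the cell. The \emph{height} of a cell is the largest value of $\zeta^\xi$ over patterns of that probe located in the cell. To \emph{rotate} a strip is to add a common multiple of $1/b$, modulo one, to the second location coordinate of all observations in it.

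\begin{algorithm}[ht]
\caption{Solving $\SUM(k,b)$ with an OCT Solver}
\label{alg:reduction}
\begin{algorithmic}[1]
\Require $k$ lists of residues modulo $b^r$, each indexed by $0,\dots,b-1$.
\Ensure One index $i_\ell$ for each list $\ell$.
\State Draw $\hat f$ uniformly from $\{0,\dots,2k-1\}^r$. Add $\sum_{c=1}^r(kb/2-\hat f_c)b^{c-1}$ to every number in the first list, modulo $b^r$.
\State Write number $i$ of list $\ell$ as $\sum_{c=1}^rj_{\ell ci}\,b^{c-1}$ with $0\le j_{\ell ci}<b$.
\State Draw $o$ uniformly among the multiples of $1/(n\Lambda)$ in $[0,1/b)$.
\State Draw $N$ independent uniform pairs $(x,u)\in[0,1]^J\times[0,1]$, and compute all cell heights.
\For{each probe $(\ell,c)$ and each strip $i$}
\State Choose one of the $2M$ highest cells of the strip uniformly, breaking ties by row.
\State Rotate the strip so that the chosen cell moves to row $j_{\ell ci}$.
\EndFor
\State Label each resulting point $+1$ if $u\le\eta(x)$ and $-1$ otherwise. Run the solver to obtain a tree $T$.
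\State Let $\frac12+a_1,\dots,\frac12+a_k$ be the first $k$ thresholds on the leftmost path of $T$, and fail if there are fewer.
\State \Return $i_\ell=\lfloor b(\frac12+\lambda a_\ell-o)\rfloor$ for $\ell=1,\dots,k$.
\end{algorithmic}
\end{algorithm}

Rotations preserve the uniform distribution, so the solver receives an ordinary sample from $\mathcal P_\eta$. The resulting theorem is unconditional.

\begin{theorem}[Reduction to OCT]
\label{thm:reduction}
Let $\eta=\eta_{k,q,D}$ and $\chi\ge1$. Suppose that an algorithm running in time $O(N^\chi)$ finds an $N^{1/2-1/(8q+2)}$-optimal tree with constant probability on samples from $\mathcal P_\eta$. Then Algorithm~\ref{alg:reduction} solves $\SUM(k,b)$ with constant probability in time $b^{(8q+2)\chi+o(1)}$.
\end{theorem}

The last link follows the method of \citet{brakerski2021}. We include a proof because we need a fixed $k$ and our particular modulus.

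\begin{proposition}[Lattices and $k$-SUM]
\label{prop:lattice}
There is an absolute constant $C$ with the following property. Let $k\ge3$ be odd and $\chi\ge1$. If $\SUM(k,b)$ can be solved with constant probability in time $O(b^\chi)$, then SIVP can be approximated within $\nu^C$ on all lattices in randomized time $O(2^{C\chi\nu(\log k)/k})$.
\end{proposition}

Theorem~\ref{thm:main} follows by taking $k\approx D/8$ and $q\approx1/(8\varepsilon)$.

\section{Conclusions}
\label{sec:conclusions}

This paper shows that sampling noise alone can make optimal classification trees hard to compute. Under a worst-case lattice assumption, the exponent of $N$ must grow almost linearly with the depth, even for uniform features and a known polynomial class probability. The result applies to every algorithm, whatever its bounds, warm start, or candidate thresholds, and to every tolerance $N^{1/2-\varepsilon}$.

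The bounds are asymptotic and the polynomial is specially designed, so they do not predict running times on particular benchmarks. They do show that smoothness of the data cannot by itself guarantee fast exact optimization. The hard leaves contain a vanishing fraction of the observations and save fewer than $\sqrt N$ errors. Our argument therefore does not cover penalties or minimum leaf sizes proportional to $N$. It remains open whether the factor $\log D$ can be removed under Assumption~L, and whether polynomials of bounded degree suffice.

\newpage
\appendix

\section{Proofs of Section~\ref{sec:dist} Results}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
(a) Two exact leaves for $t$ take opposite directions at the node where their paths separate. That node must test a location feature. It is also the first test of this feature on both paths, since otherwise one leaf would have two bounds in the same direction. Each path therefore has at most $d_t$ separation points, which gives at most $2^{d_t}$ leaves. When $d_t=1$, the separating threshold is an endpoint of both intervals.

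For a probe, take the union of the paths to its exact leaves. Every node testing a frame or key feature has only one child in this union. Contract these nodes, and restore the missing children of the other nodes as leaves. The result is the required depth-four tree.

(b) Each main-chain node and each digit node has a guard below both of its children. We proceed downward through these nodes. Suppose that $T$ agrees with the skeleton at all ancestors of such a node $v$, and that all exact leaves of gadgets below $v$ pass through the corresponding node $v'$ of $T$. This holds at the root.

The feature tested at $v'$ belongs to a guard on the left of $v$ and to a guard on its right. It is therefore the feature of $v$ or of an ancestor. The features of the ancestors have already been tested, and an exact leaf tests each frame feature once. Hence $v'$ tests the feature of $v$. Each exact leaf must then take its prescribed direction, which continues the induction.

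Thus all exact leaves of probes inherit their index and digit thresholds from these nodes of $T$. There are $k+(k-1)r=M+1$ such thresholds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deficit}]
Let $F_1$ and $F_2$ be concave $C^\infty$ functions on $[0,1]$, obtained from $\min\{x,3/5\}$ and $\min\{x,(1-x)/2\}$ by rounding the corner within distance $1/50$. Define
\[
A_0(\phi)=\prod_{j\le m}\frac{F_1(\phi_j)}{\phi_j},\qquad K_0(x)=\frac{F_2(x)}x.
\]
Both functions are smooth with values in $[0,1]$. Moreover, $A_0=1$ near the ridge, $K_0=1$ near $\frac14$, and $K_0(1)=0$.

It follows that $(1-A_0)/Q$ and $(1-K_0)/(x-\frac14)^2$ extend to smooth nonnegative functions. By the Weierstrass theorem, they can be approximated in the $C^m$ norm by rational polynomials $Y_1,Y_2$ that are strictly positive on the cube. Put
\[
A=1-QY_1,\qquad K=1-(x-\tfrac14)^2Y_2,\qquad
H_t(\phi)=A(\phi_1,\dots,\phi_m)\prod_{j\text{ key}}K(\phi_j).
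\]
After multiplying $Y_2$ by a rational factor that tends to one, we may assume $K(1)=0$. For close approximations, $A$ and $K$ take values in $(-1,1]$. Hence $H_t\le1$, with equality exactly at tuned thresholds. For small $\lambda$, all centers lie within $1/10$ of the midpoint, so $\|s-P_t\|<1$.

The bracket in~\eqref{eq:g} vanishes when a key coordinate is $0$ or $1$. Thus $g_t$ averages to zero over any leaf whose path omits a key feature of $t$. Each gadget has more than $D/2$ key features, so at most one gadget contributes to the deficit of a leaf. The bracket also vanishes when any $\phi_j$ is zero. The integral of $g_t$ over $[0,\phi]$ therefore equals the bracket, which proves~\eqref{eq:deficit}.

Now suppose that a leaf of depth at most $D$ is not exact for $t$. Its path then lacks one of the $D$ required types of condition. Consider first the function
\[
g_t^0=\prod_{j\text{ frame}}F_1'(x_j)\prod_{j\text{ key}}F_2'(x_j)\,\bigl(1-\omega_t\|s-\tfrac12\mathbf 1\|^{2qd_t}\bigr),
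\]
which is~\eqref{eq:g} with $A_0$, $K_0$, and $\lambda=0$. Its average over the leaf is a product of averages, each at most one in absolute value.

If a frame or key bound is missing, the corresponding side of the leaf is an interval $[x,1]$. On such an interval, $F_1'$ has average in $[0,\frac35]$ and $F_2'$ has average in $[-\frac12,0]$.

If a location bound is missing, one side is $[0,x]$ or $[1-x,1]$. The average of $(s_j-\frac12)^2$ there is $x^2/3-x/2+1/4\ge1/16$. By Jensen's inequality, the last factor has average in $[0,1-\omega_t16^{-2q}]$.

In all cases, the average of $g_t^0$ is at most $1-2c_0$ for a constant $c_0\in(0,\frac12)$ that does not depend on the approximations. Choose the approximations close enough, and then $\lambda$ small enough, that $|g_t-g_t^0|\le c_0$ everywhere. Then $\Delta(B)\ge c_0$ for every leaf that is exact for no gadget.
\end{proof}

\section{Proofs of Section~\ref{sec:structure} Results}

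We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $L$ and with total variance at most $\Sigma$, exceeds $x$ in absolute value with probability at most $2\exp\bigl(-x^2/(2\Sigma+2Lx/3)\bigr)$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(a) The variance of $W(B)$ is at most $N\vol(B)$. Bernstein's inequality and a union bound prove the claim for the $N^{O(1)}$ boxes with corners on the grid of step $N^{-2}$. Any box differs from a grid box only inside $2J$ grid slabs of width $N^{-2}$. With high probability, every such slab contains $O(\log n)$ observations.

(b) Let $v_j=\vol(B_j)\ge n^{-2}/\Lambda$. Different gadgets have different location features, so $\vol(B_i\cap B_j)\le\Lambda^4n^{-4}$ for $i\ne j$. For a unit vector $w\in\mathbb R^p$, the variable $\sum_jw_jW(B_j)/\sqrt{Nv_j}$ is a sum of independent centered terms of size $O(\sqrt\Lambda\,n^{-4q})$. Its variance is at most
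\[
\sum_{i,j}w_iw_j\frac{\vol(B_i\cap B_j)}{\sqrt{v_iv_j}}=1+o(1).
\]
It therefore exceeds $(1-1/\log n)\sqrt{2e\log n}$ with probability at most $n^{-e+o(1)}$. A union bound over a $(1/\log n)$-net of the unit sphere, which has $n^{o(1)}$ points, proves the claim. The proof for $\xi$ is identical.

(c) We have $\mathbb E[(y_i-\xi_i)^2\mid x_i]=2|g(x_i)|\le2\delta_0$. The numerator of $\zeta(B)-\zeta^\xi(B)$ is thus centered with variance at most $2\delta_0N\vol(B)$. The claimed bound fails with probability at most $n^{-3+o(1)}$ for each of the $n^{2+o(1)}$ patterns.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a small $\tau>0$. Let $e_t=2-\tau$ for guards and $e_t=1+1/M-\tau$ for probes. Let $v_t$ be the maximizer in~\eqref{eq:value} for $e=e_t$.

\emph{Step 1: Reference sets.} For a guard, let $R_t$ be the interval of length $v_t/V_t$ centered at zero. For a probe, fix a set that attains $c_2$ within a factor $1+\tau$, and scale it about the origin to a set $R_t$ of area $v_t/V_t$. In both cases, $R_t$ lies within distance $O(n^{-2/d_t}\log n)$ of the origin. Define the reference set
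\[
B_t(P)=[0,\phi^\circ]\times[0,\tfrac14]^{D-m-2d_t}\times(P+R_t),
\]
which has volume $v_t$.

For a guard, let $P$ range over a grid of step $\Lambda n^{-2}$ in $[\frac12,\frac12+1/\Lambda]$. This grid has $n^{2-o(1)}$ points. For the probes, let each of the $M+1$ coordinates of $(a,z)$ range over the multiples of $\Lambda/(\lambda n)$ in $[0,1/\Lambda]$, and use the centers~\eqref{eq:center}. Each coordinate has $n'=n^{1-o(1)}$ values.

Distinct reference sets of one gadget are disjoint because of this spacing. Reference sets of different gadgets lie on opposite sides of $\frac12$ in the feature of their lowest common ancestor. All reference sets are therefore disjoint up to null sets.

\emph{Step 2: Independent events.} Temporarily use a Poisson number $N'$ of observations with mean $N$. The noises of the reference sets become independent. Each is a centered difference of two independent Poisson variables, with total variance $Nv_t=n^{8q+o(1)}$. Cram\'er's moderate deviation theorem \citep[Chapter~VIII]{petrov1975} says that its standardized upper tail at a level $x=O(\sqrt{\log n})$ is asymptotic to the Gaussian tail. Hence, uniformly in $P$,
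\[
\Pr\bigl(\zeta(B_t(P))\ge\sqrt{e_t}\bigr)=n^{-e_t+o(1)}.
\]
Thin these events independently so that each has probability exactly $n^{-e_t-\tau/2}$, and call the retained sets \emph{good}. With high probability, every guard has a good set.

\emph{Step 3: Alignment of the probes.} Let $\pi=n^{-(1+1/M)+\tau/2}$, and let $X$ count the vectors $(a,z)$ for which all $M$ probe sets are good. Then $\mathbb EX=n'^{\,M+1}\pi^M$.

For a set $I$ of probes, let $\operatorname{rk}(I)$ be the rank of the linear forms $a_\ell$ and $z_{\ell c}$ with $(\ell,c)\in I$. The set $I$ involves at least $|I|/r$ different values of $\ell$. Its forms $z_{\ell c}$ satisfy one relation for each column entirely contained in $I$, and there are at most $|I|/k$ such columns. Therefore
\[
\operatorname{rk}(I)\ge\frac{|I|}r+|I|-\frac{|I|}k=\Bigl(1+\frac1M\Bigr)|I|.
\]
Given one vector, at most $n'^{\,M+1-\operatorname{rk}(I)}$ vectors have the same centers on $I$. Grouping pairs of vectors by the set of probes on which their centers agree gives
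\[
\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{I\ne\emptyset}n'^{\,-\operatorname{rk}(I)}\pi^{-|I|}\le n^{-\tau/2+o(1)}.
\]
Thus $X>0$ with high probability.

\emph{Step 4: Fixed sample size.} Take both samples as initial segments of one sequence. With high probability, $|N'-N|\le\sqrt N\log N$. By Bernstein's inequality, every reference set contains at most $n^{4q-1+o(1)}$ observations whose indices are within this distance of $N$, again with high probability. Returning to $N$ observations therefore changes each noise by $o(U)$.

\emph{Step 5: The tree.} Start with the skeleton. Use the vector from Step~3 at the index and digit nodes, and the threshold $\frac12$ at the other nodes.

Below a probe, cut its remaining frame features and its key features at tuned thresholds. This is possible by adjusting $\phi_{m-1}$ and $\phi_m$. Then append the depth-four tree that describes $P_t+R_t$.

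Below a guard, first cut at the midpoint of its good interval. On each side, complete an exact leaf that covers that half of the interval. Choose $\phi_{m-2}$ so that the center is the midpoint of the half, and tune the thresholds.

Predict $+1$ on these regions and $-1$ elsewhere. The tree has depth $D$. All frame thresholds are within $O(1/\Lambda)$ of $\phi^\circ$, so each region differs from its reference set by $O(1)$ boxes of total volume $O(v_t/\Lambda)$. By Lemma~\ref{lem:noise}(a), its noise is at least $\sqrt{2e_tNv_t\log n}-o(U)$.

By~\eqref{eq:deficit}, its expected score is at least $-(1+\tau)\delta\kappa_tNv_t^{2q+1}$. For a guard, this uses the identity $2\int_{-L/4}^{L/4}s^{2q}\,ds=c_1L^{2q+1}$. By~\eqref{eq:value}, the total score is at least $\bigl(\sum_t\Gamma_te_t^\gamma-O(\tau)-o(1)\bigr)U$. Since $\tau$ is arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
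All estimates below hold with high probability, simultaneously for all trees. Call a leaf \emph{significant} if it predicts $+1$ and has score at least $n^{4q}$. The other leaves contribute at most $2^Dn^{4q}=o(U)$ to $S(T)$.

\emph{Step 1: Significant leaves are thin.} Let $B$ be a significant leaf of volume $v$. We have $W(B)\ge n^{4q}+\delta Nv\Delta(B)$ and $\Delta(B)\ge0$. Lemma~\ref{lem:noise}(a) then gives
\[
v=\Omega(n^{-2}/\log n),\qquad
\Delta(B)=O\Bigl(\sqrt{\tfrac{\log n}{Nv}}\Bigr)=O(n^{-4q}\log n).
\]
By Lemma~\ref{lem:deficit}, $B=[0,\phi]\times R$ is exact for some $t$, and both factors in~\eqref{eq:deficit} lie in $[1-\Delta(B),1]$. By compactness, $\phi$ is within $o(1)$ of a tuned vector. Consequently,
\begin{equation}
\label{eq:thin}
v=(1+o(1))V_t\vol(R),\qquad
\Delta(B)\ge\omega_t\avg_R\|s-P_t(\phi)\|^{2qd_t}.
\end{equation}
On any interval, the average of $(s_j-P_j)^2$ is at least a quarter of its maximum. Together with Jensen's inequality, this shows that $R$ lies within distance $O(n^{-2/d_t}\sqrt{\log n})$ of $P_t(\phi)$.

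\emph{Step 2: Score of a group.} A \emph{group} is either the union of the significant leaves of a guard, or a union of significant leaves of a probe that have the same center. Let $B$ be a nonempty group of gadget $t$, with volume $v$. Let $L$ be the total length or area of its sets $R$.

The sum of $\int_R\|s-P_t(\phi)\|^{2qd_t}ds$ over its leaves is at least $c_{d_t}L^{2q+1}$. For a probe, this follows from Lemma~\ref{lem:exact}(a) and the definition of $c_2$. For a guard, there are at most two intervals, and by convexity the minimum occurs when they have equal lengths and each is centered. Thus~\eqref{eq:thin} gives
\[
N\int_Bg\le-(1-o(1))\,\delta\kappa_tNv^{2q+1}.
\]

Round the thresholds of $B$ to the pattern grids. By Step~1, and by adjacency in the case of a guard, the result is a pattern $B'$. It differs from $B$ by $O(1)$ boxes of total volume at most $n^{-2}(\log n)^{O(1)}/\Lambda$. Lemma~\ref{lem:noise}(a) gives $\zeta(B)=\zeta(B')+o(1)$.

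Put $e=\max\{\zeta(B'),0\}^2$. Lemma~\ref{lem:noise}(b) and a union bound over all patterns give $e\le2+o(1)$. By~\eqref{eq:value},
\begin{equation}
\label{eq:group}
S(B)\le(\Gamma_te^\gamma+o(1))U\le(\Gamma_t2^\gamma+o(1))U.
\end{equation}

\emph{Step 3: All guards are used.} Suppose that some guard has no significant leaf. Treat each of the at most $4M$ significant probe leaves as a separate group. By~\eqref{eq:group} and~\eqref{eq:Gamma},
\[
S(T)\le\bigl((G-1)\Gamma+4M+o(1)\bigr)2^\gamma U\le\bigl(G\Gamma-M+o(1)\bigr)2^\gamma U.
\]
By Proposition~\ref{prop:lower}, such a tree is not $n^{4q}$-optimal. Lemma~\ref{lem:exact}(b) therefore applies to every $n^{4q}$-optimal tree.

\emph{Step 4: Equal division.} In such a tree, the significant leaves of each probe $t$ form one group. Let $e_t$ be its value from Step~2, with $e_t=0$ if the group is empty.

Rounding $(a,z)$ to multiples of $1/n$ leaves $O(n^{M+1})$ possibilities. Each allows only $\Lambda^{O(1)}$ patterns per probe within distance $2n^{-1}\log n$ of its center. Lemma~\ref{lem:noise}(b) and a union bound give
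\[
\sum_{t\text{ probe}}e_t\le M+1+o(1).
\]
Comparing~\eqref{eq:group} with Proposition~\ref{prop:lower} gives
\[
\sum_{t\text{ probe}}e_t^\gamma\ge M(1+1/M)^\gamma-o(1).
\]
On the compact set $\{e\ge0:\sum_te_t\le M+1\}$, the strictly concave function $\sum_te_t^\gamma$ has the unique maximizer $e_t\equiv1+1/M$. Hence $e_t=1+1/M+o(1)$ for every probe. The rounded groups are the required patterns.
\end{proof}

\section{Proofs of Section~\ref{sec:reduction} Results}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Each observation is compared with the $\Lambda^{O(1)}$ patterns in its cells. All work outside the solver thus takes time $N^{1+o(1)}$. Since $N=b^{8q+2+o(1)}$, the running time is as stated.

\emph{Law of the sample.} Implement each choice in line~6 by an independent uniform rank in $\{1,\dots,2M\}$. The digits $j_{\ell ci}$ are independent and uniform, even conditionally on $\hat f$, the offset, the initial sample, and the ranks. Each rotation amount is a digit minus the chosen row, modulo $b$. The rotation amounts are therefore also uniform and independent of those variables.

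For a fixed offset and fixed amounts, the rotations form a measure-preserving bijection of the cube. It follows that the final pairs $(x,u)$ are independent and uniform, and that they are independent of $\hat f$, the offset, the amounts, and the ranks. In particular, the solver receives a sample from $\mathcal P_\eta$. With constant probability, its tree is $n^{4q}$-optimal and satisfies Proposition~\ref{prop:structure}.

\emph{High cells.} Call a cell \emph{high} if its height in the final sample is at least $\sqrt{1+1/(2M)}$. There are at most $n^{1+(2M+1)+o(1)}$ ways to choose a strip and patterns in $2M+1$ distinct cells of it. By Lemma~\ref{lem:noise}(b), the probability that some strip has $2M+1$ high cells is at most
\[
n^{1+(2M+1)-(2M+1)(1+1/(2M))+o(1)}=n^{-1/(2M)+o(1)}.
\]
With high probability, every high cell is thus among the $2M$ highest in its strip.

The tree is independent of the offset, and cells have side $\Lambda/n$. With high probability, the disc of radius $2n^{-1}\log n$ around each center $P_t$ therefore lies inside one cell. That cell is high by Proposition~\ref{prop:structure} and Lemma~\ref{lem:noise}(c), because
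\[
\sqrt{1+1/M}-\sqrt{1+1/(2M)}\ge\frac1{6M}>\sqrt{6\delta_0}.
\]

\emph{Decoding.} A rotation carries each cell, together with its patterns and its height, to another cell of the same strip. It does not affect the heights of other probes. Condition on the final sample, the tree, the offset, and the rotation amounts. These determine the initial sample, while the ranks and $\hat f$ remain independent and uniform.

With probability $(2M)^{-M}$, the cell containing $P_t$ is the one chosen in its strip, for all $M$ probes at once. In that event, the cell containing $P_{(\ell,c)}$ has strip $i_\ell$ and row
\[
j_{\ell ci_\ell}=\bigl\lfloor b(\tfrac12+\lambda z_{\ell c}-o)\bigr\rfloor.
\]
Since $\sum_\ell z_{\ell c}=0$ and $0\le bo<1$, the integer $f_c=kb/2-\sum_\ell j_{\ell ci_\ell}$ lies in $\{0,\dots,2k-1\}$. It is determined by the tree and the offset. The selected numbers in the modified lists sum to $\sum_c(kb/2-f_c)b^{c-1}$. With probability $(2k)^{-r}$ we have $\hat f=f$, and then the original numbers sum to zero modulo $b^r$. Both probability losses are independent of $b$.
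\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
We use the worst-case hardness of the short integer solution problem \citep{ajtai1996,micciancio2007}, in the form given by \citet[Theorem~4.1.2]{peikert2016}. There is a constant $C_1$ such that the following holds for polynomially bounded $\beta$ and $p\ge\beta\nu^{C_1}$. Suppose an oracle, given a uniform matrix in $\mathbb Z_p^{\nu\times(\nu+\nu^2)}$, finds with non-negligible probability a nonzero integer vector of norm at most $\beta$ in its kernel modulo $p$. Then SIVP can be approximated within $\beta\nu^{C_1}$ in randomized polynomial time using the oracle.

We build such an oracle, with $p$ the least power of two exceeding $\nu^{2C_1+4}$ and $\beta=\nu^2\sqrt p$. Set
\[
b=2^{\lceil6\nu(\log_2k)/(k-1)\rceil},\qquad h=b^{k-1},\qquad \varrho=\lceil\nu\log p/\log h\rceil.
\]
Since $h\ge k^{6\nu}$, we have $k^{3\varrho}\le k^3\sqrt p$.

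\emph{Step 1: One round.} Suppose we hold a pool of $L\ge b^3$ independent uniform residues modulo $h^j$. In this round, all choices depend only on their values modulo $h$.

By Hoeffding's inequality, every nontrivial character of $\mathbb Z_h$ has average at most $1/b$ in absolute value over the pool, except with probability $he^{-\Omega(b)}$. By Fourier inversion, a sum of $2k$ or $2k+1$ pool elements drawn with replacement then takes each value with probability $(1\pm b^{-k})/h$.

Fill $k$ lists with independent sums of $2k+1$ pool elements. Their joint law is within $o(1)$ of uniform, so the solver succeeds with constant probability. A success gives a combination of $k(2k+1)\le k^3$ pool elements, counted with multiplicity, that is divisible by $h$.

Conditionally on the lists, a given summand equals a given pool element with probability at most $2/L$. This follows from the estimates for sums of $2k$ and $2k+1$ elements. While at most $L/(8k^3)$ elements have been used, a new combination therefore avoids all of them with probability at least $3/4$. We collect $L/(8k^6)$ combinations with disjoint supports in $O(L)$ expected calls.

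Each combination has an odd coefficient, because $k(2k+1)$ is odd. The higher bits of the pool have not been examined. Dividing the combinations by $h$ thus gives independent uniform residues modulo $h^{j-1}$.

\emph{Step 2: The initial pool.} With constant probability, the first $\nu$ columns of the input matrix are invertible modulo $p$. Multiplying by their inverse gives $[I\mid Z]$, with $Z$ uniform and the kernel unchanged.

Draw $L_0=b^3(8k^6)^\varrho$ independent uniform vectors $w_i\in\{0,1\}^{\nu^2}$. With high probability, all are nonzero. The maps $w\mapsto Zw$ form a universal hash family. By the leftover hash lemma \citep{ill1989}, the vectors $Zw_i$ are jointly within total variation distance $L_0(p^\nu2^{-\nu^2})^{1/2}=o(1)$ of independent uniform vectors.

Read each $Zw_i$ as the base-$p$ digits of a residue modulo $p^\nu$. Append random higher bits to obtain a residue modulo $h^\varrho$.

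\emph{Step 3: The short vector.} After $\varrho$ rounds, we have integers $\mu_i\ge0$ with $1\le\sum_i\mu_i\le k^3\sqrt p$ whose combination of the initial residues vanishes modulo $p^\nu$. Let $f$ be the vector of carries into the $\nu$ base-$p$ digits of this sum. Its entries lie between $0$ and $\sum_i\mu_i$, and
\[
f+Z\sum_i\mu_iw_i\equiv0\pmod p.
\]
The vector $(f,\sum_i\mu_iw_i)$ is nonzero, and its norm is at most $k^3\sqrt{p(\nu+\nu^2)}\le\beta$ for large $\nu$. Outside the exceptional events above, the expected time is $b^{\chi+3}\nu^{O(1)}=2^{O(\chi\nu(\log k)/k)}$. Stopping at a constant multiple of this bound preserves a constant success probability.
\end{proof}

\section{Proofs of Section~\ref{sec:results} Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ be the largest odd integer with $8k+11\le D$, and let $q=\lceil1/(8\varepsilon)\rceil$. Then $1/\varepsilon\le8q+2\le6/\varepsilon$. Take $\eta=\eta_{k,q,D}$. An $N^{1/2-\varepsilon}$-optimal tree meets the tolerance of Theorem~\ref{thm:reduction}.

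Suppose that a solver has exponent $\chi=c\varepsilon D/\log D$, which is at least one for $D\ge D_0(\varepsilon)$. Theorem~\ref{thm:reduction} solves $\SUM(k,b)$ in time $O(b^{7cD/\log D})$. Since $k=\Theta(D)$, Proposition~\ref{prop:lattice} approximates SIVP within $\nu^C$ in time $O(2^{C'c\nu})$, for absolute constants $C$ and $C'$. For small enough $c$, this contradicts Assumption~L.

Similarly, the exponent $c\varepsilon D$ yields time $O(b^{7cD})$ for $\SUM(k,b)$. For small enough $c$, this contradicts Assumption~S.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:penalty}]
Given the features, the labels are independent, and each label value has probability at most $0.51$. With high probability, all runs of equal labels in all feature orderings therefore have length $O(\log N)$. Moving each threshold of an optimal tree to the nearest class change alters $O(\log N)$ predictions. The penalty is at most $2^D\beta$. Every minimizer of the penalized problem, with or without the restriction, is thus $O(\log N)$-optimal, and Theorem~\ref{thm:main} applies.
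\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
Take $g=2\eta-1$ from Theorem~\ref{thm:main} with $\varepsilon=1/4$. Let $\Phi$ be the standard normal distribution function. Applying $\Phi^{-1}$ to every feature preserves the OCT problem. It produces a standard Gaussian feature vector $X$ with conditional label mean $\psi(x)=g(\Phi(x_1),\dots,\Phi(x_J))$. We show that this distribution is a Gaussian perturbation of another one.

The function $\psi$ is entire. Since $|\Phi'(x+\mathrm iw)|\le e^{w^2/2}$ for real $x$ and $w$, there is a constant $C_2$ such that
\begin{equation}
\label{eq:entire}
|\psi(x+\mathrm iw)-\psi(x)|\le C_2\|w\|e^{C_2\|w\|^2}\qquad(x,w\in\mathbb R^J).
\end{equation}
Let $Z,Z',Z''$ be independent standard Gaussian vectors. Write $X=\bar X+\sigma_0Z$, where $\bar X$ is an independent Gaussian vector with covariance $(1-\sigma_0^2)I$. Put $\theta^2=\sigma_0^2/(1-\sigma_0^2)$ and
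\[
\bar\psi(\bar x)=\mathbb E\,\psi\Bigl(\frac{\bar x}{1-\sigma_0^2}+\mathrm i\theta Z'\Bigr).
\]
This function is real by symmetry. By~\eqref{eq:entire}, $|\bar\psi|\le1$ for a small constant $\sigma_0>0$. Give $\bar X$ a label with conditional mean $\bar\psi(\bar X)$, independently of $Z$.

Given $X=x$, the vector $\bar X/(1-\sigma_0^2)$ has the law of $x+\theta Z''$. The conditional label mean is therefore
\[
\mathbb E\,\psi(x+\theta Z''+\mathrm i\theta Z')=\psi(x),
\]
by the mean value property in each complex coordinate.

The hard sample is thus obtained by adding Gaussian noise of standard deviation $\sigma_0$ to random labeled points. With high probability, these points lie in $[-2\sqrt{\log N},2\sqrt{\log N}]^J$. After rescaling to the unit cube, the noise level is $\sigma=\Theta(1/\sqrt{\log N})$. By Markov's inequality, a smoothed bound $O(N^\chi\sigma^{-C})$ gives a solver for $\mathcal P_\eta$ that runs in time $N^{\chi+o(1)}$ and succeeds with constant probability. Theorem~\ref{thm:main} completes the proof.
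\end{proof}

\end{document}
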